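# Deterministic sampling matrices that attain Gelfand widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best accuracy with which $n$ linear samples determine a vector in the unit ball of $\ell_p^N$ is given by a Gelfand width. When $p<2$ and the error is Euclidean, the known proofs of the optimal bound use random matrices. We remove the randomness when $p>1$ and $n\le N^{1-\varepsilon}$. For fixed $p_0>1$ and $\varepsilon>0$, we construct in deterministic polynomial time a single $n\times N$ matrix which is optimal, up to a factor independent of $n$ and $N$, on every $\ell_p$ ball with $p\ge p_0$ and in every $\ell_q$ norm, including $q=2$. For the $\ell_1$ ball, with $N$ polynomial in $n$ and $2<q<\infty$, a second deterministic construction has $\ell_q$ error $O(n^{-1/2}(\log N)^{1/q+\delta})$ for any fixed $\delta>0$. When $n\le N^{1-\varepsilon}$ and $\delta$ is small, this is of lower order than the error of a Gaussian matrix.

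*Keywords:* Compressed sensing; Gelfand widths; Deterministic construction; Condensers

## 1. Introduction

In compressed sensing a vector $x\in\mathbb R^N$ is observed through $\Phi x$, where $\Phi$ is an $n\times N$ matrix and $n<N$. A decoder $\Delta:\mathbb R^n\to\mathbb R^N$ then produces an approximation to $x$. We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\|\cdot\|$ for the Euclidean norm, and $U(\ell_p^N)$ for the unit ball of $\ell_p^N$. The error of the pair $(\Phi,\Delta)$ on a class $K$ is
$$E(K,\Phi,\Delta)_q:=\sup_{x\in K}\|x-\Delta(\Phi x)\|_q. \tag{1.1}$$
A family of pairs is *near optimal* on $K$ if this error exceeds its infimum over all pairs by a factor bounded independently of $n$ and $N$. When $K$ is the unit ball of a norm, the infimum is within a factor of two of the Gelfand width
$$d^n(K)_q:=\inf_{\operatorname{codim}Y\le n}\ \sup_{x\in K\cap Y}\|x\|_q; \tag{1.2}$$
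see [6].

The orders of these widths for $p>1$ are known from the work of Kashin [17] and Gluskin [9]; see also [19, Chapter 14]. Let $n\le N/2$ and put
$$W_p:=N^{1-1/p}n^{-1/2}.$$
Then, with constants depending on $p$ and $q$,
$$d^n(U(\ell_p^N))_q\asymp\min\{1,W_p\}^{\vartheta},\qquad \vartheta:=\min\Big\{1,\frac{1/p-1/q}{1/p-1/2}\Big\},\qquad 1<p<2,\quad p<q\le\infty. \tag{1.3}$$
For all other $p>1$ and $q\ge1$ the order is $\max\{1,N^{1/q-1/p}\}$, which every matrix attains. The central case is $q=2$, since the other upper bounds in (1.3) follow from it by Hölder's inequality. For $p=1$, Garnaev and Gluskin [8] proved
$$d^n(U(\ell_1^N))_2\asymp\min\Big\{1,\sqrt{\log(eN/n)/n}\Big\}. \tag{1.4}$$
The upper bounds in (1.3) and (1.4) were obtained with random matrices.

DeVore [7] asked how closely deterministic matrices can approach the Gelfand widths. From polynomials over finite fields he built matrices which, when $N$ is a fixed power of $n$, have the restricted isometry property (RIP) of order about $\sqrt n$. This guarantees an error of about $n^{-1/4}$ in (1.4). He also suggested that better results might come from avoiding the RIP.

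Both routes have since been explored. The order of explicit restricted isometries was raised slightly above $\sqrt n$ by Bourgain et al. [5], and to $n^{2/3-o(1)}$ by Kümmerle and Mixon [18], in each case for restricted ratios $N/n$. Expander graphs give recovery in $\ell_1$ without the RIP [4].

The work closest to ours concerns Euclidean sections of $\ell_1^N$. Indyk [14] combined extractors with incoherent bases. Guruswami, Lee and Razborov [11] combined spectral and sum-product expanders with Kerdock codes, and obtained subspaces of codimension $n$ with distortion $((N/n)\log\log N)^{O(\log\log N)}$. For bounded $N/n$, a constant distortion can be reached with $N^\delta$ random bits [12,15]. In the same range, Karnin [16] obtained a constant factor deterministically for $p<q<2$. We know of no earlier deterministic polynomial time construction which attains (1.3) for $q=2$ throughout a range $n\le N^{1-\varepsilon}$ with $\varepsilon$ small.

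Our main result, Theorem 3.4, gives such a construction. For fixed $1<p_0<2$ and $\varepsilon>0$, and all $n\le N^{1-\varepsilon}$, it produces a matrix whose columns have norm at most one and which satisfies
$$\|x\|\le C\big(W_p\|x\|_p+\|\Phi x\|\big),\qquad x\in\mathbb R^N,\quad p_0\le p\le2. \tag{1.5}$$
Here $C$ depends only on $p_0$ and $\varepsilon$, so no logarithm or iterated logarithm is lost. It follows that this one matrix is near optimal on $U(\ell_p^N)$ in $\ell_q$ for all $p\ge p_0$ and $q\ge1$. This answers DeVore's question for every $\ell_p$ ball with $p>1$ when $N$ is a fixed power of $n$.

We do not obtain (1.4). For the $\ell_1$ ball we prove a different result, Theorem 3.5. If $N$ is polynomial in $n$ and the error is measured in $\ell_q$ with $2<q<\infty$, then a deterministic matrix achieves $O(n^{-1/2}(\log N)^{1/q+\delta})$. By comparison, a Gaussian matrix has error of order $\sqrt{\log(N/n)/n}$ in all these norms [10].

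The paper is organized as follows. Section 2 derives the consequences of (1.5) and states the known constructions that we use. Section 3 contains the matrices and the proofs. Section 4 discusses what remains open.

## 2. Some simple results and known tools

We write $[N]:=\{1,\dots,N\}$ and $p':=p/(p-1)$. Let $\Delta_p(y)$ be a solution of $\Phi z=y$ of least $\ell_p$ norm.

**Lemma 2.1.** *Suppose that $n\le N/2$ and that $\Phi$ satisfies (1.5). Then $(\Phi,\Delta_p)$ is near optimal on $U(\ell_p^N)$ in $\ell_q$ for all $p_0\le p\le\infty$ and $1\le q\le\infty$, with a constant depending only on $C$, $p$ and $q$.*

**Proof.** For $x\in U(\ell_p^N)$, the vector $z:=x-\Delta_p(\Phi x)$ lies in $\ker\Phi$ and has $\|z\|_p\le2$. Hence $\|z\|_q\le2\max\{1,N^{1/q-1/p}\}$, which settles the cases outside (1.3).

In the case (1.3), we have $\|z\|\le2\min\{1,CW_p\}$. Moreover $\|z\|_q\le\|z\|_p^{1-\vartheta}\|z\|^{\vartheta}$. These two bounds give the order of the width. □

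Inequality (1.5) has two further consequences. First, suppose that $\|y-\Phi x\|\le\eta$ with $x\in U(\ell_p^N)$ and $p_0\le p\le2$. Then minimizing $\|z\|_p$ subject to $\|\Phi z-y\|\le\eta$ recovers $x$ with Euclidean error at most $2C(W_p+\eta)$. Second, by duality, the row space of $\Phi$ approximates $U(\ell_2^N)$ in $\ell_{p'}$ to within $CW_p$. It therefore attains the order of the Kolmogorov width of the Euclidean ball.

Let $x_1^*\ge x_2^*\ge\cdots$ be the absolute values of the coordinates of $x$, arranged in decreasing order. Since $x_i^*\le i^{-1/p}\|x\|_p$, we have, for every real $k>0$ and $1\le p\le2$,
$$\Big(\sum_{i>k}(x_i^*)^2\Big)^{1/2}\le k^{1/2-1/p}\|x\|_p. \tag{2.1}$$

We shall use three known constructions, all computable in deterministic polynomial time.

**(A) Condensers** [3,20,24]. For each $0<\beta<1/2$ there are $d_0$ and $c>0$ with the following property. For all large $\nu$ there are maps $f_1,\dots,f_{d_0}:\{0,1\}^\nu\to\{0,1\}^\mu$ with $\mu\ge c\nu$. If $X$ is uniform on a set $S$ of size at least $2^{\beta\nu}$, then the law of $(f_i(X))_i$ is within total variation distance $1/2$ of a mixture of laws, in each of which some coordinate takes no value with probability greater than $2^{-(1-\beta)\mu}$.

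One of the laws in this mixture gives mass at least $1/2$ to $\prod_if_i(S)$. Therefore
$$\max_i|f_i(S)|\ge2^{(1-\beta)\mu-1}. \tag{2.2}$$
Only (2.2) will be needed. What matters is that $d_0$ does not depend on $\nu$.

**(B) Small bias sets** [2]. For $t\ge1$ and $0<\lambda<1$ there are $\gamma_1,\dots,\gamma_D\in\mathbb F_2^t$, not necessarily distinct, with $D\le(2t/\lambda)^2$, such that the operator
$$Th(v):=\frac1D\sum_{j=1}^Dh(v+\gamma_j) \tag{2.3}$$
has $L_2$ norm at most $\lambda$ on functions of mean zero.

**(C) Expanders and extractors** [13]. Fix $0<\eta<1$. The constants below depend on $\eta$.

For $2\le k\le N$ there is a map $\Gamma:[N]\times[D_1]\to[N_1]$, with
$$D_1\le C(\log N\log k)^{1+\eta},\qquad N_1\le D_1^2k^{1+1/\eta},$$
such that $|\Gamma(S\times[D_1])|\ge D_1|S|/2$ whenever $|S|\le k$.

For integers $1\le\kappa\le\nu$ there is a map $\mathcal E:\{0,1\}^\nu\times[D_2]\to\{0,1\}^w$, with $D_2\le C\nu^C$ and $(1-\eta)\kappa\le w\le\kappa$, such that $|\mathcal E(S\times[D_2])|\ge2^{w-1}$ whenever $|S|\ge2^\kappa$.

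## 3. Deterministic constructions of sampling matrices

Fix $1<p_0<2$ and $0<\varepsilon<1$. After decreasing $\varepsilon$ we may assume that it is rational. Choose an integer $s\ge2$ with $2s\ge p_0'$, and set
$$\theta:=\frac{\varepsilon}{2s},\qquad \alpha:=\frac{\theta}{44s^2}. \tag{3.1}$$
Up to the end of Theorem 3.4, all constants and all exponents in running times depend only on $p_0$ and $\varepsilon$. In the three lemmas, $N$ is assumed to exceed such a constant.

The construction has three parts. We first group the coordinates into large cells, in a bounded number of ways, so that any sparse vector splits into pieces which have few entries in each cell. We then find sign vectors which behave like random ones when only a few of them are combined. Finally, we let neighbouring cells share rows, which spreads the error evenly over the cells.

The first part applies (A) repeatedly, in the manner of Wigderson and Zuckerman [22]. Given a real number $1\le k\le N^{1-4\alpha}$, define $M=2^t$ and $F$ by
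$$2kN^{3\alpha}\le M<4kN^{3\alpha},\qquad F:=\lceil2N/M\rceil. \tag{3.2}$$
Then $M\le N$, $F\le N$ and $MF\le3N$. Put $\Omega:=\mathbb F_2^t\times[F]$. We call the sets $\{v\}\times[F]$ the *cells* of $\Omega$.

**Lemma 3.1.** *There is a constant $d$ such that one can compute in polynomial time at most $d$ injections $\pi:[N]\to\Omega$ with the following property. Every $S\subset[N]$ with $|S|\le k$ has a partition into sets $S_\pi$, one for each injection, such that $\pi(S_\pi)$ has at most $3N^\alpha$ points in each cell.*

**Proof.** Regard $[N]$ as a subset of $\{0,1\}^\nu$ with $\nu=\lceil\log_2N\rceil$, and apply (A) with $\beta=\alpha/2$. Inequality (2.2) forces $\mu\le2\nu$. Cut each output into $b:=\lceil4/\alpha\rceil$ blocks of at most $\lceil\mu/b\rceil$ bits, and put $Q:=2^{\lceil\mu/b\rceil}$. This gives a bounded number $d_1$ of maps $g_i:[N]\to[Q]$, where $N^{c_1}\le Q\le N^\alpha$ for a constant $c_1>0$.

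The size of an image is at most the product of the sizes of the images of its blocks. Hence (2.2) gives
$$\max_i|g_i(S)|\ge\tfrac14Q^{1-\alpha/2}\ge Q_0:=Q^{1-\alpha}\qquad\text{whenever }|S|\ge N^\alpha. \tag{3.3}$$

Consider a set of at most $L$ elements. We label its elements as follows. While at least $N^\alpha$ of them are unlabelled, apply (3.3) to the unlabelled set. Some fibre of some $g_i$ then contains at least one and at most $L/Q_0$ unlabelled elements. Give all of these the label $i$. Each fibre of each $g_i$ is used at most once. When fewer than $N^\alpha$ elements remain, give them the label $1$.

Place two elements in the same class if they have the same label $i$ and the same value of $g_i$. Every class has at most $L/Q_0+N^\alpha$ elements.

Apply this procedure to $S$, then to each resulting class, and so on for $\kappa$ rounds, where $\kappa$ is the least positive integer with $Q_0^\kappa\ge k$. Since $Q\ge N^{c_1}$, the number $\kappa$ is bounded. The final classes have at most $k/Q_0^\kappa+2N^\alpha\le3N^\alpha$ elements.

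Partition $S$ according to the sequence of labels $\mathbf i=(i_1,\dots,i_\kappa)$. On the part with labels $\mathbf i$, the nonempty fibres of $g_{\mathbf i}:=(g_{i_1},\dots,g_{i_\kappa})$ are exactly the final classes. The number of values of $g_{\mathbf i}$ is at most
$$Q^\kappa\le Qk^{1/(1-\alpha)}\le kN^{3\alpha}\le M/2.$$

Now cut each fibre of $g_{\mathbf i}$ in $[N]$ into as few pieces of size at most $F$ as possible. There are at most $M/2+N/F\le M$ pieces. Let $\pi_{\mathbf i}$ map the pieces injectively into distinct cells. These $d_1^\kappa$ maps do not depend on $S$, and they have the required property. □

For the second part, let $F,m,D$ be positive integers with
$$N^\theta\le F\le N,\qquad N^\theta\le m\le N,\qquad D\le N. \tag{3.4}$$
Put $I:=[F]\times[D]$. Given vectors $\xi_a\in\{-1,1\}^m$, $a\in I$, define
$$G(a,b):=m^{-1/2}\langle\xi_a,\xi_b\rangle\quad(a\ne b),\qquad G(a,a):=0.$$
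The next lemma combines an expansion of even moments, as in Rudin [21], with a search through a small sample space, as in [1].

**Lemma 3.2.** *One can compute in polynomial time vectors $\xi_a$ with the following property. If $u_1,\dots,u_D\in\mathbb R^I$ have altogether at most $N^{\theta/(4s)}$ nonzero entries, then*
$$\Big\|m^{-1/2}\sum_au_j(a)\xi_a\Big\|^2\le2\|u_j\|^2,\qquad j\in[D], \tag{3.5}$$
*and*
$$\frac1F\sum_{z=1}^F\Big|\sum_{j=1}^D\sum_{a\in I}u_j(a)\,G\big(a,(z,j)\big)\Big|^{2s}\le C\Big(\sum_{j=1}^D\|u_j\|^2\Big)^s. \tag{3.6}$$

**Proof.** For $\tau=((a_1,j_1),\dots,(a_{2s},j_{2s}))\in(I\times[D])^{2s}$, put
$$A(\tau):=\frac1F\sum_{z=1}^F\prod_{i=1}^{2s}G\big(a_i,(z,j_i)\big),\qquad A_0(\tau):=\mathbb E_\zeta\prod_{i=1}^{2s}m^{-1/2}\langle\xi_{a_i},\zeta_{j_i}\rangle,$$
where $\zeta_1,\dots,\zeta_D$ are independent and uniform in $\{-1,1\}^m$. We look for vectors such that
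$$|G(a,b)|\le N^{\theta/4},\qquad |A(\tau)-A_0(\tau)|\le N^{-\theta/4}\qquad\text{for all }a,b,\tau. \tag{3.7}$$
There are at most $N^4+N^{6s}$ conditions. Each can be checked in polynomial time, because expanding the product in $A_0(\tau)$ gives only $m^{2s}$ terms.

Fix an integer $\ell>12s/\theta$. Suppose first that all entries of all the $\xi_a$ are independent random signs. Khintchine's inequality bounds every fixed moment of $G(a,b)$ by a constant. With Hölder's inequality, it also bounds $|A_0(\tau)|$ and the $L_{2\ell}$ norm of each of the $F$ products in $A(\tau)$.

Let $Z\subset[F]$ be the set of first coordinates of $a_1,\dots,a_{2s}$, and condition on the vectors $\xi_{(z,j)}$ with $z\in Z$. The products with $z\notin Z$ are then independent. Each has mean $A_0(\tau)$ and bounded $L_{2\ell}$ norm. We apply the Marcinkiewicz–Zygmund inequality to these products, and the triangle inequality to the at most $2s$ others. Thus
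$$\mathbb E\,G(a,b)^{2\ell}\le C,\qquad \mathbb E\,\big(A(\tau)-A_0(\tau)\big)^{2\ell}\le CF^{-\ell}\le CN^{-\theta\ell}. \tag{3.8}$$

The quantities averaged in (3.8) are polynomials of degree at most $8s\ell$ in the signs. So (3.8) remains true when the signs are only $8s\ell$-wise independent. By Markov's inequality, each condition in (3.7) then fails with probability at most $CN^{-\theta\ell/2}$. Since $\theta\ell/2>6s$, all the conditions hold with positive probability.

There are at most $N^3$ signs. Assign them to distinct points of a field of characteristic two with between $N^3$ and $2N^3$ elements. Evaluate a random polynomial of degree less than $8s\ell$ at these points, and read one bit from each value. The resulting signs are $8s\ell$-wise independent, and there are at most $(2N^3)^{8s\ell}$ polynomials. We examine them in order and keep the first for which (3.7) holds.

It remains to derive the two inequalities. The unit vectors $\xi_a/\sqrt m$ have mutual inner products at most $N^{-\theta/4}$ in absolute value. Diagonal dominance therefore gives (3.5).

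For (3.6), put $\sigma^2:=\sum_j\|u_j\|^2$ and $w_j:=m^{-1/2}\sum_au_j(a)\xi_a$. The left side of (3.6) equals $\sum_\tau A(\tau)\prod_iu_{j_i}(a_i)$. Replacing $A$ by $A_0$ changes this sum by at most
$$N^{-\theta/4}\Big(\sum_j\|u_j\|_1\Big)^{2s}\le N^{-\theta/4}\big(N^{\theta/(4s)}\big)^s\sigma^{2s}=\sigma^{2s}.$$
After the replacement, the sum is $\mathbb E_\zeta\big(\sum_j\langle w_j,\zeta_j\rangle\big)^{2s}$. This is at most $(4s)^s\sigma^{2s}$ by Khintchine's inequality and (3.5). □

We can now define one block of our matrix. Let $k,M,F$ be as in (3.2). Suppose that $F\ge N^\theta$, and let $m$ be an integer with $N^\theta\le m\le N$. Take $\gamma_1,\dots,\gamma_D$ from (B) with $\lambda:=N^{-2s\alpha}$. Then $D\le N^{5s\alpha}$, and so by (3.1)
$$3D^2N^\alpha\le N^{11s\alpha}=N^{\theta/(4s)}. \tag{3.9}$$
With the vectors of Lemma 3.2, define a linear map $\Psi:\mathbb R^\Omega\to(\mathbb R^m)^{\mathbb F_2^t}$ by
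$$(\Psi y)(w):=\frac1{\sqrt{Dm}}\sum_{i=1}^D\sum_{z=1}^Fy(w+\gamma_i,z)\,\xi_{(z,i)},\qquad w\in\mathbb F_2^t. \tag{3.10}$$
Its matrix has $Mm$ rows.

**Lemma 3.3.** *Let $y\in\mathbb R^\Omega$ have at most $3N^\alpha$ nonzero entries in each cell. Then $\|\Psi y\|^2\le2\|y\|^2$. If in addition $\|y\|\le1$ and $\|y\|_\infty^2\le N^\alpha/k$, then*
$$\|\Psi^\top\Psi y-y\|_{p'}\le C\,\frac{N^{1/p'}}{\sqrt{Mm}},\qquad p_0\le p\le2. \tag{3.11}$$

**Proof.** Put $h(v):=M\sum_zy(v,z)^2$. The mean $\bar h$ of $h$ on $\mathbb F_2^t$ is $\|y\|^2$. The sum in (3.10) has at most $3DN^\alpha$ nonzero coefficients. Hence (3.9) and (3.5) give $\|(\Psi y)(w)\|^2\le2\,Th(w)/M$. Summing over $w$ proves the first assertion.

Let $e:=\Psi^\top\Psi y-y$. From (3.10),
$$(\Psi^\top\Psi y)(v,z)=\frac1{Dm}\sum_{j,i,z'}y(v+\gamma_j+\gamma_i,z')\,\langle\xi_{(z',i)},\xi_{(z,j)}\rangle.$$
The terms with $(z',i)=(z,j)$ add up to $y(v,z)$. For fixed $v$ we therefore have
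$$e(v,z)=\frac1{D\sqrt m}\sum_j\sum_au_j(a)\,G\big(a,(z,j)\big),\qquad u_j(z',i):=y(v+\gamma_j+\gamma_i,z').$$
The vectors $u_j$ do not depend on $z$. Together they have at most $3D^2N^\alpha$ nonzero entries, and $\sum_j\|u_j\|^2=D^2\,T^2h(v)/M$. By (3.9) and (3.6),
$$\frac1F\sum_z|e(v,z)|^{2s}\le C(Mm)^{-s}\big(T^2h(v)\big)^s. \tag{3.12}$$

The assumptions on $y$, together with (3.2), give
$$0\le h\le3MN^{2\alpha}/k\le12N^{5\alpha}\le H:=N^{6\alpha}.$$
Give $\mathbb F_2^t$ the uniform probability measure. The function $g:=T^2h-\bar h$ satisfies $|g|\le H$, and $\|g\|_{L_2}\le\lambda^2H$ by (B). Since $s\ge2$,
$$\mathbb E|g|^s\le H^{s-2}\,\mathbb E g^2\le\lambda^4H^s=N^{-2s\alpha}\le1.$$
Thus $\|T^2h\|_{L_s}\le2$.

Averaging (3.12) over $v$ now shows that the $L_{2s}$ norm of $e$, for the uniform probability measure on $\Omega$, is at most $C(Mm)^{-1/2}$. Since $p'\le2s$ and $|\Omega|\le3N$, this implies (3.11). □

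One block can handle a range of sparsities whose endpoints differ by the factor $N^\alpha$. A bounded number of blocks is therefore enough.

**Theorem 3.4.** *Let $1<p_0<2$ and $0<\varepsilon<1$. There is a deterministic algorithm which, given $N\ge2$ and $1\le n\le N^{1-\varepsilon}$, constructs in time polynomial in $N$ an $n\times N$ matrix $\Phi$ whose columns have norm at most one and which satisfies*
$$\|x\|\le C\big(N^{1-1/p}n^{-1/2}\|x\|_p+\|\Phi x\|\big),\qquad x\in\mathbb R^N,\quad p_0\le p\le2.$$
*The constant $C$ depends only on $p_0$ and $\varepsilon$. Consequently, for all $p_0\le p\le\infty$ and $1\le q\le\infty$,*
$$E(U(\ell_p^N),\Phi,\Delta_p)_q\le C(p_0,\varepsilon,p,q)\,d^n(U(\ell_p^N))_q.$$

**Proof.** For bounded $N$ the zero matrix satisfies both assertions. So let $N$ be large. By Lemma 2.1 it suffices to prove the first assertion.

Put $k_*:=nN^{-2\theta}$. Since $\theta\le\varepsilon/p'$,
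$$k_*^{1/2-1/p}=k_*^{1/p'-1/2}\le n^{-1/2}n^{1/p'}N^\theta\le W_p. \tag{3.13}$$
If $k_*<1$, then $W_p\ge1$ and the zero matrix again suffices. Assume that $k_*\ge1$.

Let $k_j:=N^{j\alpha}$, and let $J$ be the least integer with $k_J>k_*$. Then $k_J\le k_*N^\alpha\le N^{1-4\alpha}$, and in particular $J\le1/\alpha$. Put $R:=d\lceil1/\alpha\rceil$, with $d$ from Lemma 3.1.

For $1\le j\le J$, let $M_j,F_j,\Omega_j$ be given by (3.2) with $k=k_j$, and set $m_j:=\lfloor n/(RM_j)\rfloor$. We have $M_j<4nN^{4\alpha-2\theta}$ and $4\alpha<\theta$. Hence
$$m_j\ge N^\theta,\qquad F_j\ge N^\theta,\qquad \frac n{2R}\le M_jm_j\le\frac nR. \tag{3.14}$$
Let $\Psi_j$ be the corresponding matrix (3.10).

For each injection $\pi:[N]\to\Omega_j$ from Lemma 3.1, let $\pi x\in\mathbb R^{\Omega_j}$ be the vector which has $x_i$ in position $\pi(i)$ and zeros elsewhere. Define $\Phi$ by stacking all the maps
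$$x\mapsto(2R)^{-1/2}\,\Psi_j\pi x$$
and adding zero rows as needed. There are at most $R$ such maps, so by (3.14) they use at most $n$ rows. The first assertion of Lemma 3.3 shows that each column of $\Phi$ has norm at most one. All steps take polynomial time.

Now let $\|x\|=1$, and rank the coordinates of $x$ by decreasing absolute value. Let $S_j$ consist of the coordinates whose rank lies in $[k_{j-1},k_j)$. Then $|S_j|\le k_j$ and
$$x_i^2\le1/k_{j-1}=N^\alpha/k_j,\qquad i\in S_j.$$

Partition $S_j$ into sets $S_{j,\pi}$ by Lemma 3.1, and let $x_{j,\pi}$ be the restriction of $x$ to $S_{j,\pi}$. The vector $y:=\pi x_{j,\pi}$ satisfies all the hypotheses of Lemma 3.3. By that lemma, Hölder's inequality and (3.14),
$$\begin{aligned}\|x_{j,\pi}\|^2=\langle y,\pi x\rangle&=\langle\Psi_jy,\Psi_j\pi x\rangle-\langle\Psi_j^\top\Psi_jy-y,\pi x\rangle\\&\le2\sqrt R\,\|\Phi x\|+CW_p\|x\|_p.\end{aligned} \tag{3.15}$$

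The remaining coordinates have rank greater than $k_*$. By (2.1) and (3.13), their Euclidean norm is at most $W_p\|x\|_p$. This norm is also at most one, so the same bound holds for its square. Adding it to the at most $R$ inequalities (3.15) gives
$$1=\|x\|^2\le C\big(W_p\|x\|_p+\|\Phi x\|\big).$$
The theorem follows by homogeneity. □

For example, when $N=n^{3/2}$ the Euclidean error on $U(\ell_p^N)$ has the optimal order $n^{1-3/(2p)}$ for $p_0\le p\le3/2$. Taking $p_0$ close to one also gives the error $O(n^{-1/2+\delta})$ on $U(\ell_1^N)$, for any fixed $\delta>0$, when $N$ is a fixed power of $n$.

We now show that on $U(\ell_1^N)$ much less is lost once $q>2$. The building block is the matrix of [7]. For every real $0<m\le N$ it provides a zero-one matrix with at most $m$ rows whose null vectors satisfy
$$\|x\|_\infty\le C\rho(m)\,m^{-1/2}\|x\|_1,\qquad \rho(m):=\frac{\log N}{\log(2+m)}. \tag{3.16}$$

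To see this for $m\ge4$, take a prime $P\in[\sqrt m/2,\sqrt m]$ and put $\ell:=\lceil\log N/\log P\rceil$. If $\ell<P$, use as columns the indicators of the graphs of $N$ polynomials of degree at most $\ell$ over $\mathbb F_P$. Each column has $P$ ones, and two distinct columns share at most $\ell$ of them. Thus $P\|x\|_\infty\le\ell\|x\|_1$ on the null space. If $\ell\ge P$ or $m<4$, then (3.16) holds with no rows at all.

As in [11,14], we impose these constraints on the parts of many partitions.

**Theorem 3.5.** *Let $r>1$, $2<q<\infty$ and $\delta>0$. For $2\le n\le N\le n^r$ one can construct in deterministic polynomial time an $n\times N$ zero-one matrix $\Phi$ such that*
$$E(U(\ell_1^N),\Phi,\Delta_1)_q\le C(r,q,\delta)\,\frac{(\log N)^{1/q+\delta}}{\sqrt n}.$$

**Proof.** Constants now depend on $r,q,\delta$, and we may assume that $n$ is large. Choose $0<\eta<1/20$ so that
$$(1/2-5\eta)q>1,\qquad \frac1{q(1-10\eta)}\le\frac1q+\delta.$$

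Let $k$ be a power of two with $\log N\le k\le N$. Take $\Gamma$ from (C), and note that $\log N_1\le C\log k$. Take $\mathcal E$ from (C) with $\nu=\lceil\log_2N_1\rceil$ and $2^\kappa=k/2$. Let $\mathcal H_k$ be the family of maps
$$a\mapsto\mathcal E(\Gamma(a,i),j),\qquad i\in[D_1],\quad j\in[D_2].$$
Each of these maps takes at most $k$ values, and $|\mathcal H_k|\le Ck^{2\eta}\log N$.

If $|S|=k$, then $|\Gamma(S,i)|\ge k/2$ for some $i$. Hence some member of $\mathcal H_k$ takes at least
$$2^{w-1}/D_2\ge ck^{1-2\eta} \tag{3.17}$$
values on $S$.

We impose (3.16) on all of $[N]$ with $m=n/2$. For each $k$ as above, we also impose it on every fibre of every member of $\mathcal H_k$, with
$$m=m_k:=\frac{c_0n}{k^{1+3\eta}\log N}.$$
The fibres use at most $Cc_0n\sum_kk^{-\eta}$ rows, where the sum is over powers of two. This is at most $n/2$ if $c_0$ is small. Let $\Phi$ consist of all these rows, padded with zero rows.

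We have $\rho(m_k)\le Ck^\eta$. Indeed, if $k\le n^{1/4}$, then $m_k\ge n^{1/3}$ and $\rho(m_k)$ is bounded. Otherwise $\rho(m_k)\le C\log N\le Ck^\eta$.

Let $x\in\ker\Phi$ with $\|x\|_1\le2$. The first group of rows gives $x_1^*\le Cn^{-1/2}$. Apply (3.17) to the positions of the $k$ largest coordinates of $x$. We obtain at least $ck^{1-2\eta}$ disjoint fibres, each containing a coordinate of size at least $x_k^*$. By (3.16), each of these fibres carries $\ell_1$ mass at least $ck^{-\eta}\sqrt{m_k}\,x_k^*$. Therefore
$$x_k^*\le C\sqrt{\frac{\log N}n}\;k^{-1/2+5\eta}.$$
By monotonicity this extends, with a larger constant, to all integers $k$ with $2\log N\le k\le N$.

Put $k_0:=2(\log N)^{1/(1-10\eta)}$. The two bounds on the coordinates give
$$\|x\|_q^q\le Cn^{-q/2}\sum_{k\ge1}\min\big\{1,(k_0/k)^{(1/2-5\eta)q}\big\}\le Cn^{-q/2}k_0.$$
For a signal in $U(\ell_1^N)$, the error of $\Delta_1$ is such a vector $x$. This proves the theorem. □

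For comparison, suppose that $n^{1+\varepsilon}\le N\le n^r$ and that $\Phi$ has independent standard Gaussian entries. With high probability its first column has norm at most $2\sqrt n$, while the symmetric convex hull of the other columns contains a Euclidean ball of radius $c\sqrt{\log N}$ centered at the origin; see [23]. There is then a null vector with $x_1=1$ and $\|x\|_1\le C\sqrt{n/\log N}$. So every decoder has error at least $c\sqrt{\log N/n}$ on $U(\ell_1^N)$, in every $\ell_q$. When $1/q+\delta<1/2$, the matrix of Theorem 3.5 is better by a power of $\log N$.

## 4. Concluding remarks

The proof of Theorem 3.4 bears out the suggestion in [7] that one should look beyond the RIP. A restricted isometry must treat every sparse vector well. In (3.15), each piece of a vector has to be treated well by only one block, and we need no estimate for the action of the other blocks on it. Because the number of blocks is bounded, this freedom costs only a constant factor.

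Two cases are not covered. The constant in Theorem 3.4 grows as $p_0\to1$, so the theorem does not give a deterministic proof of (1.4). Our method would then need moments of order $\log N$, and the conditions (3.7) would no longer be polynomial in number. The constant also grows as $\varepsilon\to0$. Thus the case of bounded $N/n$, which amounts to constructing Kashin's Euclidean sections explicitly, remains open.

We do not claim that the power of the logarithm in Theorem 3.5 is optimal. If one allows randomness, stacking the matrix of [7] on a matrix attaining (1.4) and interpolating between $\ell_\infty$ and $\ell_2$ gives the same bound with $\delta=0$.

Finally, the constants and the degree of the running time in Theorem 3.4 are far too large for practical use, and our matrices are not circulant. It would be interesting to know whether (1.5) can be achieved deterministically by the circulant matrices which [7] proposes for circuit implementation.
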